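\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\nn}{\mathbf{n}}
\newcommand{\tg}{\mathbf{t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Noise-Induced Navigation in Unknown Planar Domains: \\ Cubic Hitting Time from One-Handed Sliding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines, up to logarithmic factors, how fast a class of noisy feedback laws with no memory and no map can reach a target among non-convex planar obstacles. The domains are smooth and connected, have unit clearance, and lie in a disc of radius $D$. The laws are reflected diffusions with bounded noise, bounded anisotropy and a bounded ratio of drift to noise. On contact they may slide along the wall at unit speed, always keeping it on the same hand. Without sliding, every such law needs expected time at least of order $D^4/\log^3D$ in some domain, so Brownian motion is nearly optimal. With sliding, one explicit law reaches the unit disc around the target in expected time $O(D^3\log D)$, in every domain and from every initial point. It also makes the target asymptotically stable in the large. The exponent $3$ is optimal: every law in the class needs time at least of order $D^3/\log^2D$ in some domain.
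\end{abstract}

\section{Introduction}

One of the basic goals of motion planning is a feedback law that brings a robot to its target without a model of the obstacles. Smooth deterministic laws cannot do this globally, for topological reasons \cite{koditschek}. Elamvazhuthi \cite{source} showed that noise and reflection remove the obstruction: one elementary law makes the target almost surely attractive in every smooth, bounded, connected domain. His simulations also show long trapping times behind non-convex obstacles, and he proposes choosing the law so as to minimize the largest expected time to reach a neighborhood of the target.

In this paper, we study that problem in the plane for laws that do not know the obstacles. Consider domains of unit clearance in a disc of radius $D$. A robot with a map needs time of order $D^2$ in the worst case. The algorithms of Lumelsky and Stepanov \cite{lumelsky} achieve this order by touch, but they store boundary points. We consider memoryless diffusions with bounded noise, bounded anisotropy and a bounded drift-to-noise ratio. With the normal reflection of \cite{source}, we show that the best worst-case time is $D^4$, up to logarithms. If the robot may also slide at unit speed along a wall that it touches, keeping the wall on its right, the best time is $D^3$, again up to logarithms.

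Several earlier works are close to ours. Brownian motion with nearly tangential reflection is analyzed in \cite{burdzy}. Chiral random walkers are known to carry currents along walls, and these can help them through obstacle fields and mazes; see the review \cite{kalz}. Non-reversible liftings accelerate Markov chains \cite{lifting}, but they are built from knowledge of the graph. Chen, Devroye, Dujmovi\'c and Morin \cite{chen} proved that random walks are optimal for memoryless routing in convex subdivisions, which is a discrete relative of our bound without sliding. To our knowledge, neither the cubic upper bound nor the cubic lower bound has appeared before.

The proofs rest on two observations. i) Under strong sliding, the expected hitting time varies little along each wall. It can therefore be estimated along straight lines that pass through the obstacles. This is in the spirit of duality for planar Hall media \cite{dykhne} and of variational principles for non-reversible chains \cite{gaudilliere}. ii) A law that is fast in every corridor must follow the right-hand rule at most junctions, and planarity makes it forget where it came from. One can then delay it by opening suitable shortcuts in a spiral. The description of corridors by transmission probabilities is borrowed from the theory of edge channels \cite{buttiker}.

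\section{Planar Domains with Boundary}

We place the target at the origin. We write $B(z,r)$ for an open disc, and $B_r=B(0,r)$.

\begin{definition}[Domains]
For $D\ge2$, let $\mathcal G_D$ be the family of connected open sets $\Gamma\subset\mathbb R^2$ with smooth boundary such that $B_2\subset\Gamma\subset B_D$ and $\Gamma$ has \emph{unit clearance}. This means that at each boundary point, one of the two tangent open unit discs lies in $\Gamma$ and the other lies in its complement.
\end{definition}

The number and shapes of the obstacles are otherwise arbitrary. Let $\nn$ be the inward unit normal, and let $\tg$ be the unit tangent that has $\Gamma$ on its left. A \emph{law} is a triple of smooth functions $u(x)\in\mathbb R^2$, $\sigma(x)\in\mathbb R^{2\times2}$ and $\kappa(x,\nn)\ge0$, defined for all $x\in\mathbb R^2$ and unit vectors $\nn$. In each domain it defines the reflected It\^o equation
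\begin{equation}\label{eq:sde}
dX=u(X)\,dt+\sigma(X)\,dW+(\nn+\kappa\,\tg)\,d\varphi .
\end{equation}
Here $W$ is a planar Brownian motion, and $\varphi$ is continuous, nondecreasing, and increases only when $X\in\partial\Gamma$. Solutions exist, are pathwise unique, and are strong Markov. Where $\sigma$ is invertible, bounded harmonic functions of the process are continuous up to the reflecting boundary \cite{lions,stroock,lieberman}. The case $\kappa\equiv0$ is the normal reflection used in \cite{source}.

We charge the robot for sliding: the \emph{cost} of a piece of trajectory is $\int(dt+\kappa\,d\varphi)$. This is the elapsed time if sliding is done at unit speed. Let $\tau$ be the hitting time of $\overline{B_1}$, and set
\[
\T(\Gamma)=\sup_{x\in\overline\Gamma}\E_x\Big[\tau+\int_0^\tau\kappa\,d\varphi\Big].
\]

\begin{definition}[Admissible laws]
Let $\lambda_-(x)\le\lambda_+(x)$ be the eigenvalues of $\sigma\sigma^\top$, and let $\Lambda\ge2$. A law is \emph{$\Lambda$-admissible} if, for $|x|\ge1$,
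\[
0<\lambda_-\le\lambda_+\le1,\qquad \lambda_++|u|\le\Lambda\lambda_- .
\]
\end{definition}

The bound $\lambda_+\le1$ fixes the unit of time. No bound is imposed on $\kappa$ or on any derivative. The basic law of \cite{source}, with noise amplitude $|x|^2$, is admissible for some $\Lambda$ once it is slowed down to have unit noise.

\begin{problem}\label{prob}
Find an admissible law that makes $\sup_{\Gamma\in\mathcal G_D}\T(\Gamma)$ as small as possible.
\end{problem}

\section{Analysis}

Our first theorem gives the law. In this section, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{thm:upper}
Consider any law such that, for $|x|\ge1$,
\begin{equation}\label{eq:law}
u(x)=-\frac{x}{2|x|^2},\qquad \sigma(x)=I,\qquad \kappa(x,\nn)=|x| .
\end{equation}
This law is $2$-admissible, and for all $D\ge2$ and $\Gamma\in\mathcal G_D$,
\[
\T(\Gamma)\le C\,|\partial\Gamma|\,D\log D ,
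\]
where $|\partial\Gamma|$ is the length of the boundary. In particular, $\T(\Gamma)\le CD^3\log D$.
\end{theorem}

\begin{proof}
Put $s(x)=1/|x|$. Outside $B_1$ the generator is $L=(2s)^{-1}\nabla\cdot(s\nabla\,\cdot\,)$. Consider the problem
\[
\begin{cases}
\nabla\cdot(s\nabla h)=-2s & \text{in }\Gamma\setminus\overline{B_1},\\
s\,\partial_{\nn}h+\partial_{\tg}h=-1 & \text{on }\partial\Gamma,\\
h=0 & \text{on }\partial B_1 .
\end{cases}
\]
The oblique condition is regular, and the two parts of the boundary are disjoint. Hence there is a unique smooth solution \cite{lieberman}. By It\^o's formula, $h(x)$ is the expected cost of reaching $\overline{B_1}$ from $x$. Extend $h$ by zero to $B_1$.

For Lipschitz $f$ vanishing on $B_1$, integration by parts gives
\begin{equation}\label{eq:weak}
\int_\Gamma s\,\nabla h\cdot\nabla f-\int_{\partial\Gamma}f\,\partial_{\tg}h
=2\int_\Gamma sf+\int_{\partial\Gamma}f .
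\end{equation}
Let $M=2\int_\Gamma s+|\partial\Gamma|$. The outer boundary has length at least $\sup_\Gamma|x|$, so $M\le C|\partial\Gamma|$. Each boundary component is a closed curve, so $\int_{\partial\Gamma}h\,\partial_{\tg}h=0$. Taking $f=h$ gives
\begin{equation}\label{eq:energy}
\int_\Gamma s|\nabla h|^2\le M\sup h .
\end{equation}

\emph{Local estimates.} Fix $r=1/100$. For $z\in\overline\Gamma$, let $\bar h(z)$ be the mean of $h$ over $\Gamma\cap B(z,r)$, and let
\[
g(z)=\int_{\Gamma\cap B(z,1)}|\nabla h| .
\]
For $z\in\partial\Gamma$, let $\hat h(z)$ be the mean of $h$ over the boundary arc of length $r$ centered at $z$. By unit clearance, $\partial\Gamma\cap B(z,10r)$ is empty or is a single graph of small slope. The $L^1$ Poincar\'e and trace inequalities therefore hold there with absolute constants. They give
\begin{equation}\label{eq:local}
\begin{aligned}
|\bar h(z)-\bar h(z')|&\le Cg(z) &&\text{if }|z-z'|\le r,\\
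|\bar h(z)-\hat h(z)|&\le Cg(z) &&\text{if }z\in\partial\Gamma .
\end{aligned}
\end{equation}
We also claim that
\begin{equation}\label{eq:point}
h(z)\le\bar h(z)+Cg(z)+C .
\end{equation}
By the Poincar\'e inequality and Fubini's theorem, there is $\rho\in[r,2r]$ such that both $|h-\bar h(z)|$ and $|\nabla h|$ have integral at most $Cg(z)$ over the connected arc $\Gamma\cap\partial B(z,\rho)$. Hence $h\le\bar h(z)+Cg(z)$ on this arc. It remains to bound the cost of reaching the arc or $\overline{B_1}$.

Let $(\nn_0,\tg_0)$ be the frame at a boundary point in $B(z,\rho)$, or any orthonormal frame if there is no such point. Set
\[
w(x)=-4(x-z)\cdot(\nn_0+\tg_0)-2|x-z|^2 .
\]
In $B(z,\rho)\setminus B_1$ we have $Lw\le-4+|\nabla w|/2\le-1$. On the wall, $\partial_{\nn}w\le0$ and $\partial_{\tg}w\le-1$. By It\^o's formula, the expected cost is at most the oscillation of $w$ on the disc. This proves \eqref{eq:point}.

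\emph{Variation along the walls.} Let $\gamma_1,\gamma_2,\ldots$ be the components of $\partial\Gamma$. We claim that
\begin{equation}\label{eq:wall}
\sum_j\Big(\max_{\gamma_j}\hat h-\min_{\gamma_j}\hat h\Big)\le C\int_\Gamma s|\nabla h|+M .
\end{equation}
On $\gamma_j$, take the arc that runs in the direction $\tg$ from a minimum point of $\hat h$ to a maximum point. Let $f$ be the moving average of its indicator over arcs of length $r$. Then
\[
\int_{\gamma_j}f\,\partial_{\tg}h=-\int_{\gamma_j}h\,\partial_{\tg}f=\max_{\gamma_j}\hat h-\min_{\gamma_j}\hat h .
\]
Extend $f$ along the normals so that it decreases linearly to zero at distance $1/2$ from $\partial\Gamma$. Then $0\le f\le1$, $|\nabla f|\le C$, and $f=0$ on $B_1$. Substituting into \eqref{eq:weak} gives \eqref{eq:wall}.

\emph{Passing through the obstacles.} Fix $x_0\in\overline\Gamma$ and $\xi\in B_D$. Consider the path made of the segments $[x_0,\xi]$ and $[\xi,0]$. Follow it from $x_0$. Whenever it meets a component $\gamma_j$, jump to its last point on $\gamma_j$ and continue. After that point, the path lies on the same side of $\gamma_j$ as the origin. Hence the pieces that we follow lie in $\overline\Gamma$, and there is at most one jump on each component.

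On each piece, mark the endpoints and the points at arclength $r,2r,\ldots$ from its start. Distinct components are at distance at least $2$, so every unit disc contains a bounded number of marked points. Apply \eqref{eq:local} along the pieces and at their ends, \eqref{eq:wall} to the jumps, and \eqref{eq:point} at $x_0$. Since $\bar h(0)=0$, we get
\[
h(x_0)\le C\int_{\Gamma\cap N_\xi}|\nabla h|+C\int_\Gamma s|\nabla h|+CM ,
\]
where $N_\xi$ is the $1$-neighborhood of the two segments.

Now choose $\xi$ uniformly in $B_D$. The probability that $y\in N_\xi$ is at most $C\omega(y)$, where
\[
\omega(y)=\frac1{|y|}+\frac1{1+|y-x_0|},\qquad \int_{B_D}\frac{\omega^2}{s}\le CD\log D .
\]
Average over $\xi$, and use the Cauchy--Schwarz inequality and \eqref{eq:energy}. This yields
\[
\sup h\le C\big(M\sup h\cdot D\log D\big)^{1/2}+CM .
\]
Thus $\sup h\le CMD\log D$. Finally, the collar of width $1/2$ along $\partial\Gamma$ has area at least $c|\partial\Gamma|$, so $|\partial\Gamma|\le CD^2$.
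\end{proof}

\paragraph{Stability of the target}
Theorem~\ref{thm:upper} leaves the law free inside $B_1$, so we can use the construction of \cite{source} there. Take $\sigma=aI$ with $a>0$ away from the origin, and take $a=|x|^2$ and $u=-x$ near it. Then $L|x|^2=-2|x|^2+2|x|^4$ is negative for small $x\ne0$. By ellipticity, every disc around the origin is reached almost surely. As in \cite{source}, the criterion of Khasminskii \cite[Theorems 5.3 and 5.7]{khasminskii} shows that the origin is asymptotically stable in the large. That is, it is stable in probability, and $X(t)\to0$ almost surely from every initial point.

\paragraph{Comparison with gradient laws}
Call a law a \emph{gradient law} if $\kappa\equiv0$ and its generator outside $B_1$ is $\lambda(2s)^{-1}\nabla\cdot(s\nabla\,\cdot\,)$ for smooth functions $s>0$ and $0<\lambda\le1$. We do not require admissibility here. After slowing down, this class contains the basic law of \cite{source} for all drift gains and noise strengths.

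\begin{theorem}\label{thm:gradient}
Normally reflected Brownian motion satisfies $\T(\Gamma)\le CD^4$ for all $\Gamma\in\mathcal G_D$. For large $D$, every gradient law satisfies $\T(\Gamma)\ge cD^4$ for some $\Gamma\in\mathcal G_D$.
\end{theorem}

\begin{proof}
For Brownian motion, the expected hitting time $h$ still satisfies \eqref{eq:local} and \eqref{eq:point}, and $\int|\nabla h|^2=2\int h$. Every point is joined to the origin by a chain of distinct points of a maximal $r/3$-separated set, with steps of length at most $r$. Hence $\sup h\le C\int|\nabla h|+C$. The Cauchy--Schwarz inequality then gives $\sup h\le C|\Gamma|^2$.

For the lower bound, take a serpentine corridor of fixed width and length $2l$, with $l\ge cD^2$, either end of which can be joined to the target. Let $\xi\in[-l,l]$ be arclength along it, and let $A(\xi)$ be the integral of $s$ over a cross-section. Close the end $-l$ and join the end $l$ to the target.

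The number $\T(\Gamma)$ is at least the reciprocal of the principal eigenvalue of the process killed on $\overline{B_1}$. Since $\lambda\le1$, Rayleigh's principle gives $\T(\Gamma)\ge\int sf^2/\int s|\nabla f|^2$ for nonzero $f$ vanishing on $B_1$. Let $f=1$ for $\xi\le0$, let it decrease to zero on $[0,l]$ with slope proportional to $1/A$, and let it vanish beyond. This gives
\[
\T(\Gamma)\ge c\int_{-l}^0A\,\int_0^lA^{-1}.
\]
Exchanging the ends gives a second domain and a second bound. By the Cauchy--Schwarz inequality, the product of the two bounds is at least $c\,l^4$. So one of them is at least $c\,l^2$.
\end{proof}

\section{Lower Bounds}

In this section, we show that \eqref{eq:law} solves Problem~\ref{prob} up to a factor of order $\log^3D$,. The competing law may depend on $D$, and we assume nothing about its invariant measures. The constants $c$ and $C$ now depend on $\Lambda$ only.

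\begin{theorem}\label{thm:lower}
For every $\Lambda\ge2$ there are $c>0$ and $D_0$ such that, for $D\ge D_0$, every $\Lambda$-admissible law satisfies
\[
\sup_{\Gamma\in\mathcal G_D}\T(\Gamma)\ge\frac{cD^3}{\log^2D}.
\]
If $\kappa\equiv0$, the right side can be replaced by $cD^4/\log^3D$.
\end{theorem}

Fix a law, and write $T$ for the supremum. We may assume that $T\le D^4$. The proof uses four lemmas.

\subsection{Reduction to a Markov Chain}

Let $\ell=\lceil C_1\log D\rceil$, where $C_1$ is chosen below, and let $k=\lfloor D/(5(\ell+10))\rfloor$. Draw the grid $\{-3k,\ldots,3k\}^2$ with spacing $\ell+10$. Let $G$ be a connected subgraph containing the origin. Take its open $3$-neighborhood in the maximum norm. Round each corner by one fixed symmetric smooth arc of curvature at most $1$, lying within distance $2$ of the corner. The result is a domain in $\mathcal G_D$.

This domain consists of a \emph{junction} in the square of side $10$ around each vertex and a rectangle along each edge. For a directed edge, we use coordinates $(x_1,x_2)\in[0,\ell]\times[0,6]$ on its rectangle. The \emph{tail} is $x_1=0$ and the \emph{head} is $x_1=\ell$. The \emph{right wall} is $x_2=0$, and there $\tg$ points toward the head. The \emph{left wall} is $x_2=6$, and there $\tg$ points toward the tail.

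A \emph{step} starts in the closed junction of a vertex $v\ne0$. It ends when $X$ reaches the head of an edge leaving $v$. Its law depends on $G$ only through the set $S$ of edges present at $v$. A \emph{slip} is a passage along an edge leaving $v$, from $x_1=1$ to the first arrival at $x_1=\ell-1$, that stays in $x_1>1$ and off the right wall after its initial time.

\begin{lemma}\label{lem:slip}
The expected cost of a step lies between $c\ell$ and $T$. If $C_1$ is large enough, the expected number of slips in a step is at most $\eta:=D^{-6}$.
\end{lemma}

\begin{proof}
The grid remains connected when $v$ is removed. So every nonempty $S$ occurs in some $G$, and the step ends before $\tau$. This gives the upper bound $T$.

Let $\chi(x_1)$ vanish for $x_1\le1$ and have bounded first and second derivatives. Extend it by zero to the junction. Then $\partial_{\nn}\chi=0$, so the finite-variation part of $\chi(X)$ grows by at most $C$ times the cost. Using on every rectangle such a function with $\chi(\ell)\ge\ell/2$ gives the lower bound $c\ell$.

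Next, take $\chi\ge0$ with $\chi=1$ for $x_1\ge3$. Sum its increments over the time intervals that run from a visit to $x_1\le1$ until the next visit to $x_1=3$, or until the end of the step. This shows that the expected number of upcrossings from $x_1=1$ to $x_1=3$ is at most $CT$.

Finally, put $\beta=4\Lambda$ and
\[
f=e^{\mu x_1}\phi(x_2),\quad \phi(x_2)=2\cosh(6\beta)-\cosh\big(\beta(6-x_2)\big).
\]
Admissibility gives $L\phi\le-(\beta^2/2-\Lambda\beta)\lambda_-=-4\Lambda^2\lambda_-$. The other terms of $e^{-\mu x_1}Lf$ are $O(\mu\lambda_-)$. So $Lf\le0$ for some $\mu=\mu(\Lambda)>0$. On the left wall,
\[
\partial_{\nn}f+\kappa\,\partial_{\tg}f=-\kappa\mu f\le0 .
\]
Thus $f(X)$ is a supermartingale until $X$ meets the right wall or leaves the rectangle. Each upcrossing therefore continues into a slip with probability at most $2e^{-\mu(\ell-4)}$. Choose $C_1$ so that $CD^4e^{-\mu(\ell-4)}\le\eta$.
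\end{proof}

The next lemma uses planarity to show that a corridor erases all information about the past.

\begin{lemma}\label{lem:forget}
For each directed edge $e$ there is a probability measure $\nu_e$ on its head, independent of $G$, with the following property. If a step from $x$ ends on $e$ with probability $\pi_x(e)$, then the law of its endpoint is within $C\eta$ of $\sum_e\pi_x(e)\nu_e$ in total variation.
\end{lemma}

\begin{proof}
Stop the process in the rectangle of $e$ when it reaches the tail or the head. Let $Y$ be the stopping point, and let $A$ be the event that $Y$ is on the head. Let $y=(1,0)$, and define $\nu_e$ as the law of $Y$ given $A$, starting from $y$. For a continuous $\psi$ with $|\psi|\le1$, set
\[
w_0(x)=\mathbb P_x(A),\qquad w(x)=\E_x\big[(\psi(Y)-\nu_e(\psi))\mathbf 1_A\big].
\]
Then $|w|\le2w_0$ and $w(y)=0$. Ellipticity gives $w_0(y)>0$.

Fix $\delta>0$. Let $U$ be the component of $\{w<\delta w_0\}$ in $(0,\ell)\times[0,6]$ that contains $y$. This component meets the section $x_1=\ell-1$. Otherwise the bounded martingale $(w-\delta w_0)(X)$, started at $y$ and stopped on leaving $U$, would begin below zero and end at zero. So there is a curve $\gamma\subset U$ from $y$ to that section, which we stop at its first arrival there.

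Now run a step. Let $\zeta_1$ be the first visit to $\gamma\cup\{x_1=\ell-1\}$. Let $\zeta_{j+1}$ be the first such visit after the return to the tail that follows $\zeta_j$. By the strong Markov property, the expectation of $\psi-\nu_e(\psi)$ at the endpoint of the step, on the event that the step ends on $e$, equals
\[
\sum_j\E\,w(X(\zeta_j)),\quad\text{while}\quad \sum_j\E\,w_0(X(\zeta_j))\le1 .
\]
Only visits made during the step are counted.

In $[0,\ell-1]\times[0,6]$, every path from the tail to the part $x_1>1$ of the right wall meets $\gamma$. Hence each $\zeta_j$ with $X(\zeta_j)\notin\gamma$ completes a slip. The first sum is therefore at most $\delta+2\eta$. Let $\delta\to0$, apply the result to $\pm\psi$, and sum over the edges leaving the vertex.
\end{proof}

For $e$ entering $v$ and $e'$ leaving $v$, define
\[
P_{v,S}(e,e')=\int\pi_x(e')\,\nu_e(dx).
\]
For each $G$, these matrices define a Markov chain on the directed edges. The chain is absorbed when it enters the origin. By Lemma~\ref{lem:forget}, its first $n$ moves from $e$ agree in law with the first $n$ steps of $X$ from $\nu_e$, up to an error $Cn\eta$.

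Let $N$ be the largest expected absorption time of the chain, over all $G$ and all initial edges. We claim that
\begin{equation}\label{eq:N}
N\le CT/\ell .
\end{equation}
By Lemma~\ref{lem:slip}, the expected number of steps of $X$ is at most some integer $N_0\le CT/\ell$. By Markov's inequality, the chain is absorbed within $4N_0$ moves with probability at least $3/4-CN_0\eta\ge1/2$, from every initial edge. Hence $N\le8N_0$.

\subsection{Defects and the Right-Hand Rule}

Suppose that exactly two edges are present at $v$. Let $p$ and $q$ be the probabilities that the chain passes through $v$ in the two directions, rather than turning back. We call $2-p-q$ the \emph{defect} of this pair of edges.

The \emph{right-hand rule} selects the first available exit in the order right, straight, left. Small defects force the chain to obey it.

\begin{lemma}\label{lem:rule}
Let $e,e',e''$ be consecutive directed edges of a simple path, meeting at vertices $v,v'\ne0$. Let $\eps$ be the sum of the defects of the path at $v$ and $v'$, plus $C\eta$ for a large enough $C$. Suppose that $\eps\le1/10$.

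(a) If only $e$ and $e'$ are present at $v$, a step from $\nu_e$ touches the left wall of the junction with probability at most $2\eps$.

(b) If the right-hand rule for $S$ sends $e$ to $e'$, then $P_{v,S}(e,e')\ge1-3\eps$.
\end{lemma}

\begin{proof}
Consider the corridor formed by the three edges. Let $H(x)$ be the probability of reaching the head of $e''$ before the tail of $e$. Write $\bar e''$ for the reversal of $e''$. Comparison with the chain gives
\[
\int(1-H)\,d\nu_e\le\eps,\qquad \int H\,d\nu_{\bar e''}\le\eps .
\]
Start from $\nu_{\bar e''}$. With probability at least $1-2\eps$, the first step crosses $e'$ backward without a slip. In that case it touches the left wall of $e'$. By optional stopping, this wall contains a point $y$ with $H(y)\le\eps/(1-2\eps)<2\eps$.

Let $U$ be the component of $\{H<2\eps\}$ that contains $y$. It comes arbitrarily close to the tail of $e$, since otherwise the martingale $H(X)$ would leave $U$ with a value of at least $2\eps$.

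Take $x$ on the left wall of the junction at $v$. This point lies on the wall between the tail of $e$ and $y$. By planarity, any path from $x$ to the head of $e''$ that avoids the tail of $e$ must meet $U$. Hence $H(x)\le2\eps$. Optional stopping for $1-H(X)$ now bounds the probability in (a) by $\eps/(1-2\eps)\le2\eps$.

For (b), the junction for $S$ contains the junction for $\{e,e'\}$, and the two have the same wall on the right of the route from $e$ to $e'$. By pathwise uniqueness, the two processes agree until the left wall of the smaller junction is touched. So (b) follows from (a).
\end{proof}

Next we show that a fast law has few defects. This is done by using one path in both directions.

\begin{lemma}\label{lem:path}
Consider a simple path in the grid that avoids the origin. Suppose that each of its ends can be joined to the origin by a path that is otherwise disjoint from it. Suppose also that it contains $J$ disjoint blocks, each made of at least $b$ consecutive interior vertices with total defect at least $\delta\in(0,1]$. Then
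\[
N\ge\delta\,b\,J^2/16 .
\]
\end{lemma}

\begin{proof}
Let the edges be $e_0,\ldots,e_n$. Let $p_j$ and $q_j$ be the forward and backward passage probabilities between $e_{j-1}$ and $e_j$, and let $\eps_j=2-p_j-q_j$.

Join the last vertex to the origin, and start with a forward crossing of $e_0$. Let $F_j$ be the expected number of forward crossings of $e_j$, including the initial one if $j=0$. The expected number of backward crossings is then $F_j-1$. Define $R_j$ symmetrically: join the first vertex to the origin instead, start at the other end, and count backward crossings. Balancing the crossings at each vertex gives
\begin{equation}\label{eq:balance}
\begin{aligned}
p_jF_{j-1}&=1+q_j(F_j-1),\\
q_jR_j&=1+p_j(R_{j-1}-1).
\end{aligned}
\end{equation}
Put $Z_j=F_j+R_j-1$. Then $p_jZ_{j-1}=q_jZ_j$, and we call this positive number $K_j$. Equations \eqref{eq:balance} also give
\[
\frac{F_{j-1}}{Z_{j-1}}-\frac{F_j}{Z_j}=\frac{1-q_j}{K_j},\qquad
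\frac{R_j}{Z_j}-\frac{R_{j-1}}{Z_{j-1}}=\frac{1-p_j}{K_j}.
\]
The ratios on the left lie in $[0,1]$. Therefore
\begin{equation}\label{eq:sums}
\sum_j\frac{\eps_j}{K_j}\le2,\qquad \sum_jK_j\le\sum_jZ_j\le2N .
\end{equation}
Moreover, $K_{j+1}\le Z_j=K_j/q_j$ and $K_{j-1}\le Z_{j-1}=K_j/p_j$. So $K_{j\pm1}\le K_j/(1-\eps_j)$ whenever $\eps_j<1$.

In a given block, let $z$ be the smallest $K_j$. Start at a vertex where it is attained. In one of the two directions, the defects within the block add up to at least $\delta/2$, counting the starting vertex. Move in that direction until this total is first reached. The defects before the last vertex add up to less than $1/2$, so $K_j\le2z$ at all the vertices visited.

The block therefore contributes at least $\delta/(4z)$ to the first sum in \eqref{eq:sums}, and at least $bz$ to the second. Summing over the blocks gives
\[
J^2\le\Big(\sum z\Big)\Big(\sum\frac1z\Big)\le\frac{2N}b\cdot\frac8\delta . \qedhere
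\]
\end{proof}

\subsection{A Spiral with Shortcuts}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that $N\ge ck^3$. By \eqref{eq:N}, this gives $T\ge c\ell k^3\ge cD^3/\log^2D$.

\emph{Choosing a column.} Let $\eps(v)$ be the sum of the defects of all six pairs of grid edges at $v$. Let
\[
Q=\{0,\ldots,k\}\times\{k,\ldots,2k\}.
\]
Fix a small absolute constant $\delta$. Call a row or column of $Q$ \emph{bad} if the sum of $\eps(v)$ over it exceeds $\delta$.

Fix one of the six pairs of directions and one of the nine residue classes modulo $3\mathbb Z^2$. There is a simple path that passes through every vertex of $Q$ in this class, using the given pair of directions there. Indeed, this can be done in each $3\times3$ square of vertices, going from the middle of its bottom row to the middle of its top row. We join the squares within each column, and then join the columns alternately at the top and bottom. Either end of the resulting path can be joined to the origin.

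Each bad column gives a block of at least $k/2$ vertices, with defect at least $\delta/18$, in one of these $54$ paths. By Lemma~\ref{lem:path}, there are at most $C\sqrt{N/(\delta k)}$ bad columns. The same holds for rows. So either $N\ge ck^3$ and we are done, or at most $k/100$ rows and at most $k/100$ columns are bad. Assume the latter. Choose $k_0\in[k/2,k-1]$ such that none of the columns $k_0-1$, $k_0$, $k_0+1$ is bad.

\emph{The spiral.} Let $m=\lfloor k/2\rfloor-1$, and set
\[
v_i=(k_0,k+2i),\qquad v_i'=(k_0,k+2i-1).
\]
For $1\le i\le m$, \emph{loop} $i$ is the path from $v_i$ to $v_i'$ whose successive corners are
\[
(-i,k+2i),\ \ (-i,-i),\ \ (k+i,-i),\ \ (k+i,k+2i-1).
\]
It leaves $v_i$ to the west, circles the origin, and reaches $v_i'$ from the east. Add the vertical edges $d_i=v_iv_{i+1}'$ for $0\le i\le m$, and join $v_0$ to the origin through $(k_0,0)$. This is a simple spiral path. For each $i$, we will decide whether to add the \emph{shortcut} $v_i'v_i$.

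Let $p$ be the probability that the chain, after a southward crossing of $d_i$, crosses $d_{i-1}$ before it crosses $d_i$ again. Let $q$ be the probability that, after a northward crossing of $d_{i-1}$, it crosses $d_i$ before it crosses $d_{i-1}$ again. Write $(p^1,q^1)$ for these numbers when shortcut $i$ is present, and $(p^0,q^0)$ when it is absent.

Suppose first that the chain obeys the right-hand rule exactly at $v_i$ and $v_i'$. After a southward crossing of $d_i$, it turns west into the loop in both versions. Let $\alpha$ be the probability that it returns to $v_i$ before reaching $v_i'$. This number is the same in both versions. There are two cases.
\begin{itemize}
\item With the shortcut, a return to $v_i$ is followed by two moves south, and an arrival at $v_i'$ is followed by two moves north. So $p^1=\alpha$.
\item Without it, a return to $v_i$ is followed by a move north, and an arrival at $v_i'$ is followed by a move south. So $p^0=1-\alpha$.
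\end{itemize}
Likewise, after a northward crossing of $d_{i-1}$ the chain turns east into the loop in both versions. If $\alpha'$ is the probability that it returns to $v_i'$ before reaching $v_i$, then $q^1=\alpha'$ and $q^0=1-\alpha'$.

Each of these passages involves at most three decisions at $v_i$ or $v_i'$. By Lemma~\ref{lem:rule}(b), a decision at $v$ departs from the right-hand rule with probability at most $10\sum_{|v'-v|\le1}\eps(v')+C\eta$. So the actual chain satisfies
\begin{equation}\label{eq:dual}
p^0+p^1\le1+\delta_i,\qquad q^0+q^1\ge1-\delta_i ,
\end{equation}
where $\sum_i\delta_i\le C_2\delta+Ck\eta$ and $C_2$ is absolute. For small $\delta$ and large $D$, this sum is at most $1/4$.

\emph{Choosing the shortcuts.} Start the chain with a southward crossing of $d_m$. Let $F_i$ be the expected total number of southward crossings of $d_i$. Its reciprocal is the probability of being absorbed after such a crossing without crossing $d_i$ again. So $F_i$ depends only on shortcuts $1,\ldots,i$. As in \eqref{eq:balance},
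\[
F_i=\frac{1+q(F_{i-1}-1)}{p}.
\]
Proceed outward, and choose for each $i$ the version with the larger $F_i$. The larger of two positive fractions is at least the sum of the numerators divided by the sum of the denominators. Hence \eqref{eq:dual} gives
\[
F_i\ge\frac{2+(1-\delta_i)(F_{i-1}-1)}{1+\delta_i}\ge(1-2\delta_i)(F_{i-1}+1).
\]
Since $F_0\ge1$, induction yields
\[
F_i\ge(i+1)\prod_{j\le i}(1-2\delta_j)\ge\frac{i+1}2 .
\]

Suppose that row $k+2i$ is not bad. After each southward crossing of $d_i$, the chain then makes $k_0\ge k/2$ consecutive moves west with probability at least $1/2$, provided $\delta$ is small. These runs are disjoint in time. Summing over the at least $m-k/100$ such indices gives
\[
N\ge\sum_i\frac{i+1}2\cdot\frac k4\ge ck^3 .
\]

\emph{Normal reflection.} Now let $\kappa\equiv0$. Then Lemma~\ref{lem:slip} also holds with the two walls exchanged, and so does Lemma~\ref{lem:rule}(a). Take three consecutive edges in a straight line, and suppose that the corresponding $\eps$ is at most $1/10$. A step from $\nu_e$ then touches a wall of the straight junction with probability at most $4\eps$.

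On the other hand, the step reaches the middle section of this junction with probability at least $1-\eps$. After a time change that makes $\lambda_-=1$, the coefficients are bounded and uniformly elliptic. By the support theorem \cite[Section I.8]{bass}, from any point of the middle section the process touches a wall before leaving the junction with probability at least $c$. Hence $\eps\ge c$.

For large $D$, it follows that any two consecutive vertices at which a path goes straight have total defect at least $c$. Apply Lemma~\ref{lem:path} to a serpentine path through $Q$, with $b=2$ and $J\ge ck^2$. This gives $N\ge ck^4$, and therefore $T\ge c\ell k^4\ge cD^4/\log^3D$.
\end{proof}

\section{Conclusion}

For admissible laws in unknown planar domains of unit clearance, the best worst-case hitting time is $D^4$ under normal reflection and $D^3$ with one-handed sliding, up to logarithmic factors. The second rate is attained by a single law that does not depend on $D$. Noise removes the topological obstruction to convergence, but within this class it leaves a factor of about $D$ in time compared with a robot that has memory.

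We have not closed the logarithmic gaps. Theorem~\ref{thm:lower} also does not cover laws that slide in both directions, or families of laws whose constant $\Lambda$ grows with $D$. The sign of $\kappa$ enters only through the bound on slips in Lemma~\ref{lem:slip}, so that is the estimate to replace in order to treat more general contact rules.

\section{AI use}

This paper, including its proofs, was written by an AI system. No numerical experiments were performed.

\end{document}
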